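\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\title{Asymptotically Optimal Search Radii\\ for Local Gaussian Process Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local Gaussian process approximation predicts from a small sub-design that is grown greedily. The maximum distance method of \citet{sgh} shortens the greedy search by discarding candidates beyond a certain radius. However, that radius involves the smallest eigenvalue of the local correlation matrix, and it diverges as the data become dense. This paper gives radii that depend only on the correlation function, the sub-design size $j$, and the fraction $\eps$ of the current variance that a candidate must remove. For the Gaussian correlation function, a candidate at distance at least $r$ from the sub-design and the prediction location removes at most the fraction $\PP\{\mathrm{Poisson}(2r^2)\le j\}$. The resulting radius is optimal as $\eps\to0$, uniformly in $j$ and in the dimension. The bound extends to batches of candidates, with the exact leading term. Radii are also given for all Gaussian scale mixtures; for Mat\'ern correlations they are logarithmic in $j/\eps$.
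\end{abstract}

\section{Introduction}

Expensive computer simulations are routinely replaced by statistical emulators, and Gaussian process (GP) models are a standard choice. Exact GP prediction from $N$ runs costs $O(N^3)$ operations, so large experiments call for approximation. The local approach of \citet{ga} predicts at each location from a small sub-design, built by repeatedly adding the run that most reduces the predictive variance.

Finding that run requires a pass through the data, and several remedies have been proposed. \citet{gh} search heuristically along rays. \citet{huan} accelerate greedy conditional selection with partial Cholesky factors. \citet{sgh} prove that candidates beyond an explicit radius can be skipped without changing the selection. Their radius deteriorates when design points lie close to one another or to the prediction location, which is the usual situation when $N$ is large.

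In this paper, that deterioration is shown to be avoidable, and the best possible radius is determined asymptotically. Section~\ref{sec:prelim} reviews the earlier bound and related work. Section~\ref{sec:main} presents the new bounds, the matching lower bounds and a search algorithm. Two examples are worked out in Section~\ref{sec:ex}, and Section~\ref{sec:disc} discusses limitations. Proofs are collected in the Appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Gaussian Process Model}

Let $Y$ be a GP on $\mathbb{R}^d$ with known mean and correlation function $\phi(\|\Theta(z-z')\|_2)$, where $\Theta$ is invertible. After standardizing $Y$ and replacing each input $z$ by $\Theta z$, we may assume that $Y$ has mean zero and covariance
\[
\Phi(z,z')=\phi(\|z-z'\|),
\]
where $\|\cdot\|$ is the Euclidean norm. The \emph{Gaussian correlation function} is $\phi(r)=e^{-r^2}$. More generally, $\phi$ is a \emph{Gaussian scale mixture} if
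\begin{equation}\label{eq:mix}
\phi(r)=\E\, e^{-Sr^2}\quad\text{for some random variable } S\in(0,\infty).
\end{equation}
By \citet{schoenberg}, these are exactly the continuous radial correlation functions that vanish at infinity and are valid in every dimension. They include the Mat\'ern, power exponential and Cauchy families. Assumption \eqref{eq:mix} is in force throughout. It makes $\phi$ strictly decreasing and the correlation matrix of distinct points positive definite.

For a finite set $X$, let $H(X)$ be the linear span of $\{Y(z):z\in X\}$. The \emph{first canonical correlation} of two finite sets is
\[
c(X,U)=\max\{\E[AB]: A\in H(X),\ B\in H(U),\ \E A^2=\E B^2=1\},
\]
with $c(X,U)=0$ if either set is empty. For a single point $u$,
\[
c(X,\{u\})^2=\Phi(u,X)\Phi(X,X)^{-1}\Phi(X,u)=1-\Var\{Y(u)\mid Y(X)\}.
\]

\subsection{Local Gaussian Process Approximation}

Let $X_N$ be the full design, $x\notin X_N$ the prediction location, and $X_j\subset X_N$ the current sub-design of $j$ points. Write $V_j=\Var\{Y(x)\mid Y(X_j)\}$. Adding a batch $U$ of candidates reduces this variance by
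\[
R(U)=V_j-\Var\{Y(x)\mid Y(X_j\cup U)\}.
\]
For one candidate $u$, with kriging weights $w=\Phi(X_j,X_j)^{-1}\Phi(X_j,x)$,
\begin{equation}\label{eq:R}
R(u)=\frac{\{\Phi(x,u)-w^T\Phi(X_j,u)\}^2}{1-c(X_j,\{u\})^2}.
\end{equation}
The greedy scheme adds a maximizer of $R(u)$ over $X_N\setminus X_j$.

Let $d_{\min}(u)$ be the distance from $u$ to $X_j\cup\{x\}$, and let $\lambda_{\min}$ be the smallest eigenvalue of $\Phi(X_j,X_j)$. Theorem~1 of \citet{sgh} states that $R(u)\le\delta$ whenever
\begin{equation}\label{eq:old}
d_{\min}(u)\ge r_{\rm SGH}:=\phi^{-1}\left(\sqrt{\frac{\delta}{(1+\sqrt j\,\|w\|_2)^2+j\delta/\lambda_{\min}}}\right).
\end{equation}
Note that
\begin{equation}\label{eq:oldlower}
r_{\rm SGH}\ge\phi^{-1}\Big(\sqrt{\min\{\delta,\lambda_{\min}/j\}}\Big).
\end{equation}
Only thresholds $\delta<V_j$ are of interest. If two points of $X_j$ approach each other, then $\lambda_{\min}\to0$. If one of them approaches $x$, then $V_j\to0$. In both cases $r_{\rm SGH}\to\infty$.

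To the author's knowledge, \eqref{eq:old} has not been sharpened since. \citet{cai} bound the posterior covariance and variance for the Gaussian correlation function, but their constants again involve norms of kriging weights. \citet{yarotsky} estimates the conditional variance on a bounded interval without any separation assumption, up to factors exponential in the number of points, and \citet{ko} give related upper bounds. For Fourier matrices, \citet{bdgy} show that the subspaces belonging to small, well separated clusters of nodes are nearly orthogonal.

The closest antecedent of the bounds below is in quantum optics, where Gaussian correlations are overlaps of coherent states. \citet{vanenk} and \citet{ngt} study receivers that eliminate candidate states one photon detection at a time. The case $b=1$ of inequality \eqref{eq:cc} can also be deduced from the sequential receiver of \citet{ngt}, so that special case should be regarded as implicit in their work. The proof given here uses matrices only and treats two arbitrary finite sets.

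\section{Reduced Search without Eigenvalues}\label{sec:main}

The threshold $\delta\in(0,V_j)$ will be measured relative to the current variance, through
\[
\eps=\delta/V_j.
\]
The following elementary observation, proved in Appendix~\ref{app:prop}, removes the kriging weights from the problem.

\begin{prop}\label{prop}
For every batch $U$, $R(U)\le V_j\,c(X_j\cup\{x\},U)^2$.
\end{prop}

It remains to bound the canonical correlation of two distant sets, however tightly the points within each set are clustered.

\subsection{Gaussian Correlation Function}

Let $\Pi_t$ be a Poisson variable with mean $t$, and let $\chi^2_{m,\eps}$ be the upper $\eps$-quantile of the chi-squared distribution with $m$ degrees of freedom. For integers $n,b\ge0$, define
\[
B_{n,b}(t)=e^{-t}\left(\sum_{i=0}^{n-1}\frac{t^i}{i!}\right)\left(\sum_{l=0}^{b-1}\frac{t^l}{l!}\right),
\]
where empty sums are zero. The next theorem is proved in Appendix~\ref{app:gauss}.

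\begin{theorem}\label{thm:gauss}
Let $\phi(r)=e^{-r^2}$. Suppose $X,U\subset\mathbb{R}^d$ have $n$ and $b$ points, and $\|z-u\|\ge r>0$ for all $z\in X$ and $u\in U$. Then
\begin{equation}\label{eq:cc}
c(X,U)^2\le B_{n,b}(2r^2).
\end{equation}
Consequently, a batch of $b$ candidates, each with $d_{\min}\ge r$, satisfies $R(U)\le V_jB_{j+1,b}(2r^2)$. A single such candidate satisfies $R(u)\le V_j\,\PP(\Pi_{2r^2}\le j)$, and so $R(u)\le\delta$ whenever
\begin{equation}\label{eq:new}
d_{\min}(u)\ge r_j(\eps):=\tfrac12\sqrt{\chi^2_{2j+2,\eps}}.
\end{equation}
\end{theorem}

To assess how much room for improvement is left, fix $d\ge1$. Let $\Psi_{j,b}(r)$ be the supremum of $R(U)/V_j$ over all $j$-point sub-designs, all $x\notin X_j$, and all $b$-point batches whose members have $d_{\min}\ge r$. The \emph{optimal radius} is
\[
r_j^*(\eps)=\inf\{r>0:\Psi_{j,1}(r)\le\eps\}.
\]
No smaller radius is valid for all configurations. The following theorem is proved in Appendix~\ref{app:sharp}.

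\begin{theorem}\label{thm:sharp}
Let $\phi(r)=e^{-r^2}$, $r>0$ and $t=2r^2$. The following hold in every dimension.
\begin{enumerate}
\item[(a)] For $b=1$ and every $n\ge1$, the right side of \eqref{eq:cc} equals the supremum of the left side.
\item[(b)] For every $j\ge0$,
\[
\frac{\PP(\Pi_t=j)}{\PP(\Pi_t\ge j)}\le\Psi_{j,1}(r)\le\PP(\Pi_t\le j).
\]
\item[(c)] For fixed $j\ge0$ and $b\ge1$, as $r\to\infty$,
\[
\Psi_{j,b}(r)\sim B_{j+1,b}(t)\sim\frac{t^{\,j+b-1}e^{-t}}{j!\,(b-1)!}.
\]
\item[(d)] For all $j\ge0$ and $\eps\in(0,1)$, $r_j^*(\eps)^2\ge(1-\eps)(j+1)/2$. Moreover, uniformly in $d$,
\[
\lim_{\eps\to0}\ \sup_{j\ge0}\ \frac{r_j(\eps)}{r_j^*(\eps)}=1.
\]
\end{enumerate}
\end{theorem}

The lower bounds come from collinear points that coalesce. These are configurations for which \eqref{eq:old} diverges.

\subsection{Gaussian Scale Mixtures}

Part (d) shows that the radius must grow like $\sqrt j$ for the Gaussian correlation function. Rougher processes allow much slower growth. Roughness enters through the tail probability $m(\kappa)=\PP(S\ge\kappa)$ in \eqref{eq:mix}, which takes over the role of $\lambda_{\min}$. Write $a_+=\max(a,0)$. The proof of the next theorem is in Appendix~\ref{app:mix}.

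\begin{theorem}\label{thm:mix}
Let $\phi$ satisfy \eqref{eq:mix}, and let $\kappa>0$ have $m(\kappa)>0$.
\begin{enumerate}
\item[(a)] If the $n\ge1$ points of $X$ are at distance at least $r>0$ from $u$, then
\begin{equation}\label{eq:ccmix}
c(X,\{u\})^2\le\frac{n}{m(\kappa)}\,\phi\Big(\big(r-\sqrt{2(n-1)/\kappa}\,\big)_+\Big)^2.
\end{equation}
Consequently, $R(u)\le\delta$ whenever
\begin{equation}\label{eq:newmix}
d_{\min}(u)\ge\sqrt{\frac{2j}{\kappa}}+\phi^{-1}\left(\sqrt{\frac{\eps\,m(\kappa)}{j+1}}\right).
\end{equation}
\item[(b)] For $0<\eta<1/2$, a batch of $b$ candidates, each with $d_{\min}\ge r$, satisfies
\[
R(U)\le V_j\,(j+1)\,b\,\eta^{-(j+b-1)}\,\phi\big(r\sqrt{1-2\eta}\,\big)^2.
\]
\item[(c)] For all $j$ and $d$, $r_j^*(\eps)\ge\phi^{-1}(\sqrt\eps)$.
\end{enumerate}
\end{theorem}

\subsection{Search Algorithm}

The radii \eqref{eq:new} and \eqref{eq:newmix} guard against the worst sub-design, so \eqref{eq:old} can be smaller for a well-conditioned one. The two kinds of information can be combined. Let $G_n(r)=\PP(\Pi_{2r^2}\le n-1)$ for the Gaussian correlation function, and otherwise let $G_n(r)$ be the right side of \eqref{eq:ccmix}.

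\begin{corollary}\label{cor}
If $j\ge1$ and $d_{\min}(u)\ge r>0$, then, with $1/0=\infty$,
\begin{equation}\label{eq:both}
R(u)\le\min\left\{V_jG_{j+1}(r),\ \frac{(1+\|w\|_1)^2\phi(r)^2}{\big(1-\min\{G_j(r),\,j\phi(r)^2/\lambda_{\min}\}\big)_+}\right\}.
\end{equation}
The right side is nonincreasing in $r$, and it is at most $\delta$ at $r=r_{\rm SGH}$.
\end{corollary}

\begin{proof}
The first entry follows from Proposition~\ref{prop} and Theorems~\ref{thm:gauss} and~\ref{thm:mix}. In \eqref{eq:R}, the numerator is at most $(1+\|w\|_1)^2\phi(r)^2$, while $c(X_j,\{u\})^2$ is at most both $G_j(r)$ and $j\phi(r)^2/\lambda_{\min}$. This gives the second entry. Monotonicity is inherited from $\phi$ and $G_n$. For the last claim, drop $G_j(r)$, use $\|w\|_1\le\sqrt j\,\|w\|_2$, and substitute \eqref{eq:old}.
\end{proof}

Thus \eqref{eq:both} contains the earlier theorem for every Gaussian scale mixture. Algorithm~\ref{alg} inserts it into the maximum distance method of \citet{sgh}. Each discarded candidate has $R(u)\le\delta$, and some retained candidate attains $\delta$, so the algorithm makes an exact greedy choice. The term containing $\lambda_{\min}$ may be omitted, and then no eigenvalue needs to be computed.

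\begin{algorithm}[htb]
\caption{One step of the maximum distance search with the new radius.}\label{alg}
\begin{algorithmic}[1]
\State Let $T_0$ be the $k$ nearest neighbors of $x$ in $X_N\setminus X_j$, and set $\delta=\max_{u\in T_0}R(u)$.
\State Find the least $r$ at which the right side of \eqref{eq:both} is at most $\delta$, taking $r=\infty$ if $\delta=0$.
\State Add to $X_j$ a maximizer of $R$ over $T_0\cup\{u\in X_N\setminus X_j:d_{\min}(u)\le r\}$.
\end{algorithmic}
\end{algorithm}

\section{Examples}\label{sec:ex}

\subsection{Gaussian correlation on a dense grid}

Table~\ref{tab} lists some values of \eqref{eq:new}. They apply to every design in every dimension.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
 & $j=4$ & $j=9$ & $j=14$ & $j=29$\\
\midrule
$\eps=0.5$ & 1.53 & 2.20 & 2.71 & 3.86\\
$\eps=0.1$ & 2.00 & 2.67 & 3.18 & 4.32\\
$\eps=0.01$ & 2.41 & 3.07 & 3.57 & 4.71\\
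\bottomrule
\end{tabular}
\caption{The radius $r_j(\eps)$, rounded upward.}\label{tab}
\end{table}

For comparison, take $X_j=\{0,h,\ldots,ph\}\subset\mathbb{R}$ with $p=j-1$, and let $\alpha_i=(-1)^i\binom pi$. With $\omega\sim\mathcal N(0,2)$,
\[
\alpha^T\Phi(X_j,X_j)\alpha=\E|1-e^{\mathrm{i}h\omega}|^{2p}\le h^{2p}\frac{(2p)!}{p!},\qquad \alpha^T\alpha=\binom{2p}{p}.
\]
Hence $\lambda_{\min}\le p!\,h^{2p}$. For $j=9$ and $h=0.01$, this gives $\lambda_{\min}<4.1\times10^{-28}$, and \eqref{eq:oldlower} gives $r_{\rm SGH}>5.7$ for every $\delta$. The new radius is $3.07$ at $\eps=0.01$, and it stays there as $h\to0$.

Grids in higher dimensions allow a further saving. Suppose one coordinate takes only $q$ values on $X_j\cup\{x\}$, and the same coordinate of $u$ is at distance at least $r$ from all of them. Enlarge $X_j\cup\{x\}$ to the product of its coordinate projections. On a product set, $c^2$ factors into one-dimensional terms, each at most one. Proposition~\ref{prop} and Theorem~\ref{thm:gauss} then give $R(u)\le V_j\,\PP(\Pi_{2r^2}\le q-1)$, so the number of levels replaces the number of points.

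\subsection{Mat\'ern correlation}

Let $\phi(r)=2^{1-\nu}r^\nu\mathcal K_\nu(r)/\Gamma(\nu)$, where $\mathcal K_\nu$ is the modified Bessel function and $\nu>0$ is fixed. Then \eqref{eq:mix} holds with $1/(4S)\sim\mathrm{Gamma}(\nu,1)$. For $j\ge1$,
\[
m(j)=\frac1{\Gamma(\nu)}\int_0^{1/(4j)}y^{\nu-1}e^{-y}\,dy\ge\frac{e^{-1/4}(4j)^{-\nu}}{\Gamma(\nu+1)}.
\]
Take $\kappa=j$ in Theorem~\ref{thm:mix}, and put $C_\nu=2e^{1/4}4^\nu\Gamma(\nu+1)$. In every dimension,
\[
\phi^{-1}(\sqrt\eps)\le r_j^*(\eps)\le\sqrt2+\phi^{-1}\left(\sqrt{\frac{\eps}{C_\nu j^{1+\nu}}}\right).
\]
Since $\phi^{-1}(y)\sim\log(1/y)$ as $y\to0$, the upper bound is asymptotic to $\frac12\log(j^{1+\nu}/\eps)$. Its ratio to the optimal radius tends to one whenever $\eps\to0$ and $\log j=o(\log(1/\eps))$.

\section{Conclusion and Discussion}\label{sec:disc}

For Gaussian scale mixtures, the fraction of variance that distant candidates can remove is bounded independently of the conditioning of the sub-design and of the dimension. The resulting radii are asymptotically optimal for Gaussian and Mat\'ern correlations in the regimes described above. The batch bounds address an extension suggested by \citet{sgh}: a batch lying entirely beyond an explicit radius can be discarded, even if its members nearly coincide.

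The upper bounds in Theorems~\ref{thm:gauss} and~\ref{thm:mix} also hold when the observations carry independent noise. Such noise increases the variances in the definition of $c(X,U)$ and leaves the cross-covariances unchanged.

Some questions remain open. Inequality \eqref{eq:old} also covers radial functions that are not scale mixtures, and these are not treated here. The exact value of $r_j^*(\eps)$ for fixed $\eps$ has not been determined, nor has the $\log j$ term for Mat\'ern correlations been shown necessary. Finally, the practical saving depends on the value of $\eps$ found in the first step of Algorithm~\ref{alg}, and no timing study has been made.

\section{Appendices}

\subsection{Proof of Proposition \ref{prop}}\label{app:prop}

Let $c=c(X_j\cup\{x\},U)$, $A\in H(X_j)$ and $B\in H(U)$. Then $W=Y(x)-A$ lies in $H(X_j\cup\{x\})$, and $\E W^2\ge V_j$. Therefore
\[
\E(W-B)^2\ge\E W^2-2c\sqrt{\E W^2\,\E B^2}+\E B^2\ge(1-c^2)\E W^2\ge(1-c^2)V_j.
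\]
The minimum of the left side over $A$ and $B$ is $V_j-R(U)$. \qed

\subsection{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}

\paragraph{Notation.} For a finite set $Z\subset\mathbb{R}^d$ and $s>0$, define matrices indexed by $Z$,
\[
\Delta=\big(\|z-z'\|^2\big),\qquad K_s=\big(e^{-s\|z-z'\|^2}\big).
\]
Then $K_s$ is positive definite and $dK_s/ds=-\Delta\circ K_s$, where $\circ$ is the entrywise product. For $\alpha,\beta\in\mathbb{R}^Z$, write $\langle\alpha,\beta\rangle_s=\alpha^TK_s\beta$ and $|\alpha|_s^2=\langle\alpha,\alpha\rangle_s$.

Given a center $y\in\mathbb{R}^d$ and an orthonormal basis $e_1,\ldots,e_d$, let $D_k$ be the diagonal matrix with entries $e_k^T(z-y)$. Expanding $\|z-z'\|^2$ in these coordinates shows that, for every symmetric $M$ and every $v$,
\begin{equation}\label{eq:id}
-v^T(\Delta\circ M)v=2\sum_k(D_kv)^TM(D_kv)-2\sum_k(D_k^2v)^TMv.
\end{equation}
The last sum vanishes when $Mv=0$. The proof applies this identity at the first value of $s$ where a positive definite matrix becomes singular, in the manner of the maximum principle of \citet{hamilton}.

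\paragraph{Setting up the induction.} Take $Z=X\cup U$, and let $c_s$ denote canonical correlation under $K_s$. We prove
\begin{equation}\label{eq:claim}
c_s(X,U)^2\le B_{n,b}(2sr^2)\qquad\text{for all }s>0
\end{equation}
by induction on $n+b$. Both sides vanish if $n=0$ or $b=0$, so let $n,b\ge1$. Direct differentiation gives
\[
B_{n,b}'=B_{n-1,b}+B_{n,b-1}-B_{n,b},\qquad B_{n,b}(0)=1.
\]
Fix $\eta>0$. Put $g(s)=B_{n,b}(2sr^2)+\eta$ and $g_-(s)=B_{n-1,b}(2sr^2)+B_{n,b-1}(2sr^2)$, so that
\begin{equation}\label{eq:g}
g'=2r^2(g_-+\eta-g).
\end{equation}
It suffices to show that $c_s(X,U)^2<g(s)$ for all $s>0$. This holds for small $s$, because $g(0)>1$. Suppose it fails somewhere. By continuity there is a first $s_0>0$ at which $c:=c_{s_0}(X,U)$ equals $g(s_0)^{1/2}$.

Write each $v\in\mathbb{R}^Z$ as $\alpha+\beta$, with $\alpha$ supported on $X$ and $\beta$ on $U$. Define the symmetric matrix $M_s$ by
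\[
v^TM_sv=|\alpha|_s^2+|\beta|_s^2-2g(s)^{-1/2}\langle\alpha,\beta\rangle_s.
\]
It is positive semidefinite for $0<s\le s_0$. From now on, an omitted subscript or argument means $s_0$. Choose $\alpha,\beta$ with $|\alpha|=|\beta|=1$ and $\langle\alpha,\beta\rangle=c$. For this fixed $v=\alpha+\beta$, let $F(s)=v^TM_sv$. Then $F\ge0$ on $(0,s_0]$ and $F(s_0)=0$. Hence $Mv=0$ and $F'(s_0)\le0$.

\paragraph{Bounding the derivative.} Pick $z_0\in X$ and $u_0\in U$, and let $\rho=\|z_0-u_0\|\ge r$. Use the center $y=u_0$ and a basis with $e_1=(z_0-u_0)/\rho$. By \eqref{eq:id} and positive semidefiniteness,
\begin{equation}\label{eq:F}
F'(s_0)=-v^T(\Delta\circ M)v+\frac{g'}g\ge2(D_1v)^TM(D_1v)+\frac{g'}g.
\end{equation}
Define
\[
\theta_1=c_{s_0}(X\setminus\{z_0\},U)/c,\qquad\theta_2=c_{s_0}(X,U\setminus\{u_0\})/c.
\]
Both lie in $[0,1]$, and the induction hypothesis gives $\theta_1^2+\theta_2^2\le g_-/g$.

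The vector $D_1\beta$ is supported on $U\setminus\{u_0\}$. Therefore
\[
(D_1v)^TM(D_1v)\ge|D_1\alpha|^2+|D_1\beta|^2-2\theta_2|D_1\alpha||D_1\beta|\ge(1-\theta_2^2)|D_1\alpha|^2.
\]
The vector $\gamma=D_1\alpha-\rho\alpha$ is supported on $X\setminus\{z_0\}$. From $\gamma^TMv=0$ we get $\langle\gamma,\alpha\rangle=\langle\gamma,\beta\rangle/c\ge-\theta_1|\gamma|$. Therefore
\[
|D_1\alpha|^2=|\rho\alpha+\gamma|^2\ge\rho^2-2\rho\theta_1|\gamma|+|\gamma|^2\ge\rho^2(1-\theta_1^2).
\]
Together these give
\[
(D_1v)^TM(D_1v)\ge r^2(1-\theta_1^2)(1-\theta_2^2)\ge r^2(1-g_-/g).
\]
By \eqref{eq:F} and \eqref{eq:g}, $F'(s_0)\ge2r^2\eta/g>0$, a contradiction. Letting $\eta\to0$ proves \eqref{eq:claim}.

Setting $s=1$ gives \eqref{eq:cc}. The remaining statements follow from Proposition~\ref{prop} and the identity $B_{j+1,1}(t)=\PP(\Pi_t\le j)=\PP(\chi^2_{2j+2}>2t)$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

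All upper bounds follow from Theorem~\ref{thm:gauss}. The lower bounds use points on one line, so they hold in every dimension.

\paragraph{A limiting configuration.} Fix a unit vector $e$, and let $W_a(p)=\exp(p^2/2)\,Y((a+p/\sqrt2)e)$ for real $a,p$. Then
\[
\E[W_a(p)W_a(q)]=\exp(pq),\qquad\E[W_r(p)W_0(q)]=\exp\{-t/2-\sqrt t\,(p-q)+pq\}.
\]
These covariances are smooth, so the processes have mean-square derivatives of all orders. Put $\xi_i=W_r^{(i)}(0)/\sqrt{i!}$ and $\zeta_l=W_0^{(l)}(0)/\sqrt{l!}$. Comparing Taylor coefficients shows that each of the sequences $(\xi_i)$ and $(\zeta_l)$ is orthonormal, and that
\begin{equation}\label{eq:cross}
\E[\xi_i\zeta_l]=e^{-t/2}\sqrt{i!\,l!}\sum_{k=0}^{\min(i,l)}\frac{(-1)^{i-k}\,t^{(i+l)/2-k}}{k!\,(i-k)!\,(l-k)!}.
\end{equation}
Since $\zeta_0=Y(0)$, we have $(\E[\xi_iY(0)])^2=\PP(\Pi_t=i)$.

For $h>0$, let $z_i=(r+ih)e$ and take
\[
X_j=\{z_0,\ldots,z_{j-1}\},\qquad x=z_j,\qquad U=\{-lhe:0\le l<b\}.
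\]
Every member of $U$ has $d_{\min}\ge r$. Let $\xi_0^h,\ldots,\xi_j^h$ be the Gram--Schmidt orthonormalization of $Y(z_0),\ldots,Y(z_j)$. The $i$th forward difference of $W_r$ at $0$ with step $\sqrt2h$, divided by $(\sqrt2h)^i\sqrt{i!}$, converges in mean square to $\xi_i$ as $h\to0$. It is a linear combination of $Y(z_0),\ldots,Y(z_i)$ with positive last coefficient, so these differences have the same orthonormalization. The Gram--Schmidt procedure is continuous at an orthonormal system, and hence $\xi_i^h\to\xi_i$. In the same way, backward differences of $W_0$ give unit vectors $\zeta^h\in H(U)$ with $\zeta^h\to\zeta_{b-1}$. Note that $\xi_j^h$ is the standardized error of predicting $Y(x)$ from $Y(X_j)$.

\paragraph{Parts (a) and (b).} Let $b=1$, so that the only candidate is $u=0$. As $h\to0$,
\[
c(X_j\cup\{x\},\{u\})^2=\sum_{i\le j}(\E[\xi_i^hY(0)])^2\to\PP(\Pi_t\le j),
\]
which proves (a) with $n=j+1$. By \eqref{eq:R},
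\[
\frac{R(u)}{V_j}=\frac{(\E[\xi_j^hY(0)])^2}{1-\sum_{i<j}(\E[\xi_i^hY(0)])^2}\to\frac{\PP(\Pi_t=j)}{\PP(\Pi_t\ge j)},
\]
which proves (b).

\paragraph{Part (c).} The ratio $R(U)/V_j$ is the squared norm of the projection of $\xi_j^h$ onto $H(X_j\cup U)$. It is therefore at least $(\E[\xi_j^h\zeta^h])^2$, and so $\Psi_{j,b}(r)\ge(\E[\xi_j\zeta_{b-1}])^2$. As $t\to\infty$, the term $k=0$ dominates in \eqref{eq:cross}. The lower bound is thus asymptotic to $t^{j+b-1}e^{-t}/\{j!(b-1)!\}$, and so is $B_{j+1,b}(t)$.

\paragraph{Part (d).} Now write $t=2r_j(\eps)^2$, $t^*=2r_j^*(\eps)^2$ and $p_j(\tau)=\PP(\Pi_\tau=j)$. Then $\PP(\Pi_t\le j)=\eps$ and $t^*\le t$. Because $\Psi_{j,1}$ is nonincreasing, (b) shows that
\begin{equation}\label{eq:crit}
p_j(\tau)/\PP(\Pi_\tau\ge j)>\eps\quad\text{implies}\quad t^*\ge\tau.
\end{equation}
For $0<\tau<j+1$, comparison with a geometric series gives $p_j(\tau)/\PP(\Pi_\tau\ge j)>1-\tau/(j+1)$. Hence $t^*\ge(1-\eps)(j+1)$, which is the first claim.

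For the second claim, take any sequence of triples $(\eps,j,d)$ with $\eps\to0$. It suffices to find a subsequence along which $t^*/t\to1$. Since $e^{-t}\le\eps$, we have $t\to\infty$. Pass to a subsequence on which $j/t\to a\in[0,\infty]$. If $a\ge1$, the first claim gives $\liminf t^*/t\ge1$.

If $a<1$, then eventually $j<t$, and another geometric comparison gives $\eps\le p_j(t)/(1-j/t)$. Every sufficiently small $\eta>0$ satisfies $\eta+a\log(1-\eta)>0$. For such $\eta$,
\[
\frac{p_j((1-\eta)t)}{\eps}\ge\Big(1-\frac jt\Big)\exp\{\eta t+j\log(1-\eta)\}\to\infty.
\]
By \eqref{eq:crit}, eventually $t^*\ge(1-\eta)t$. Letting $\eta\to0$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:mix}}\label{app:mix}

We keep the notation of Appendix~\ref{app:gauss}. The first lemma is a special case of the inequality of \citet{vybiral}; its short proof is included.

\begin{lemma}\label{lem:vyb}
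If $\alpha$ is supported on $n$ points and $0<a\le s$, then $(\sum_z\alpha_z)^2\le n|\alpha|_s^2$ and $|\alpha|_a^2\le n|\alpha|_s^2$.
\end{lemma}

\begin{proof}
Restrict all matrices to the $n$ points. The symmetric matrix $A=K_{s/2}^{1/2}\operatorname{diag}(\alpha)K_{s/2}^{1/2}$ has $\operatorname{tr}A=\sum_z\alpha_z$ and $\operatorname{tr}A^2=|\alpha|_s^2$. The first claim is then $(\operatorname{tr}A)^2\le n\operatorname{tr}A^2$. Equivalently, $K_s\succeq\mathbf 1\mathbf 1^T/n$ for all $s>0$. For $a<s$, Schur's product theorem now gives $K_s=K_a\circ K_{s-a}\succeq K_a/n$.
\end{proof}

In the next two lemmas, $Z=X$ consists of $n\ge1$ points of norm at least $r>0$. The matrices $D_k$ are formed with center $0$ and the standard basis.

\begin{lemma}\label{lem:range}
For all $s>0$ and all $\alpha$,
\[
\sum_k|D_k\alpha|_s^2\ge\Big(r-\sqrt{(n-1)/(2s)}\Big)_+^2\,|\alpha|_s^2.
\]
\end{lemma}

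\begin{proof}
We use induction on $n$, the case $n=1$ being immediate. For $n\ge2$, put
\[
\ell(s)=\sqrt{(n-1)/(2s)},\qquad h(s)=r-\ell(s),\qquad M_s=\sum_kD_kK_sD_k-h(s)^2K_s.
\]
The increasing function $h$ vanishes at $s_1=(n-1)/(2r^2)$, and there is nothing to prove for $s\le s_1$. The matrix $M_{s_1}$ is positive definite because $0\notin X$. If the claim fails, there is thus a first $s_0>s_1$ at which $M_s$ is singular. As before, omitted subscripts and arguments mean $s_0$.

Choose $\alpha$ with $M\alpha=0$ and $|\alpha|=1$, so that $\sum_k|D_k\alpha|^2=h^2$. The function $F(s)=\alpha^TM_s\alpha$ is positive on $[s_1,s_0)$ and vanishes at $s_0$, so $F'(s_0)\le0$. Pick $y\in X$ and set $\gamma_k=D_k\alpha-y_k\alpha$. Identity \eqref{eq:id} with center $y$ gives
\[
F'(s_0)=-\alpha^T(\Delta\circ M)\alpha-2hh'=2\sum_k\gamma_k^TM\gamma_k-\frac{h\ell}{s_0}.
\]
Let $\ell_-=\sqrt{(n-2)/(2s_0)}$ and $h_-=r-\ell_->h>0$. Each $\gamma_k$ is supported on $X\setminus\{y\}$, so the induction hypothesis gives $\gamma_k^TM\gamma_k\ge(h_-^2-h^2)|\gamma_k|^2$. Here
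\[
h_-^2-h^2>2h(\ell-\ell_-)=\frac{h}{s_0(\ell+\ell_-)}>\frac{h}{2s_0\ell}.
\]
By the triangle inequality for $d$-tuples of vectors,
\[
\Big(\sum_k|\gamma_k|^2\Big)^{1/2}\ge\|y\|-\Big(\sum_k|D_k\alpha|^2\Big)^{1/2}\ge r-h=\ell.
\]
Hence $2\sum_k\gamma_k^TM\gamma_k>h\ell/s_0$. This makes $F'(s_0)>0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:two}
For $0<a\le s$ and all $\alpha$,
\[
\Big|\sum_{z\in X}\alpha_ze^{-a\|z\|^2}\Big|\le\sqrt n\,\exp\Big\{-a\big(r-\sqrt{2(n-1)/s}\,\big)_+^2\Big\}\,|\alpha|_s.
\]
\end{lemma}

\begin{proof}
By continuity we may assume $\tau=s-a>0$. For $0\le\sigma\le a$, define
\[
q_\sigma=\big(e^{-\sigma\|z\|^2}\big)_{z\in X},\qquad v=K_{\tau+\sigma}^{-1}q_\sigma,\qquad L(\sigma)=q_\sigma^TK_{\tau+\sigma}^{-1}q_\sigma=|v|_{\tau+\sigma}^2.
\]
By Cauchy--Schwarz, $(\alpha^Tq_a)^2\le L(a)|\alpha|_s^2$. At $\sigma=0$, Lemma~\ref{lem:vyb} applied to $v$ gives $L(0)^2\le nL(0)$, so $L(0)\le n$.

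Since $dq_\sigma/d\sigma=-\sum_kD_k^2K_{\tau+\sigma}v$, differentiation and \eqref{eq:id} give
\[
L'(\sigma)=-2\sum_k(D_k^2v)^TK_{\tau+\sigma}v+v^T(\Delta\circ K_{\tau+\sigma})v=-2\sum_k|D_kv|_{\tau+\sigma}^2.
\]
By Lemma~\ref{lem:range}, $(\log L)'\le-2(r-\ell(\tau+\sigma))_+^2$, where $\ell(s)=\sqrt{(n-1)/(2s)}$. Also,
\[
\frac1a\int_0^a\ell(\tau+\sigma)\,d\sigma=\frac{\sqrt{2(n-1)}}{\sqrt s+\sqrt\tau}\le\sqrt{\frac{2(n-1)}s}.
\]
The function $y\mapsto(r-y)_+^2$ is convex and nonincreasing. Jensen's inequality therefore yields $L(a)\le n\exp\{-2a(r-\sqrt{2(n-1)/s})_+^2\}$.
\end{proof}

Under \eqref{eq:mix}, the covariance of $\sum_z\alpha_zY(z)$ and $\sum_z\beta_zY(z)$ is $\E\langle\alpha,\beta\rangle_S$. We will use Chebyshev's association inequality: $\E[f(S)\psi(S)]\le\E f(S)\,\E\psi(S)$ for bounded functions with $f$ nonincreasing and $\psi$ nondecreasing.

\paragraph{Part (a).} Translate so that $u=0$, and take $\alpha$ on $X$ with $\E|\alpha|_S^2=1$. Put
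\[
\rho=\big(r-\sqrt{2(n-1)/\kappa}\,\big)_+,\qquad\psi(a)=\inf_{s\ge\max(a,\kappa)}|\alpha|_s.
\]
The function $\psi$ is bounded and nondecreasing. Applying Lemma~\ref{lem:two} for every $s\ge\max(a,\kappa)$ gives $|\sum_z\alpha_ze^{-a\|z\|^2}|\le\sqrt n\,e^{-a\rho^2}\psi(a)$. By the association inequality,
\[
\Big|\sum_z\alpha_z\phi(\|z\|)\Big|\le\sqrt n\,\E\big[e^{-S\rho^2}\psi(S)\big]\le\sqrt n\,\phi(\rho)\,\E\psi(S).
\]
Monotonicity of $\psi$ and Cauchy--Schwarz give
\[
\E\psi(S)\le\E[\psi(S)\mid S\ge\kappa]\le\E\big[\,|\alpha|_S\ \big|\ S\ge\kappa\big]\le m(\kappa)^{-1/2}.
\]
This proves \eqref{eq:ccmix}. Proposition~\ref{prop} with $n=j+1$ then gives \eqref{eq:newmix}.

\paragraph{Part (b).} Let $X=X_j\cup\{x\}$ and $n=j+1$. Take $\alpha$ on $X$ and $\beta$ on $U$ with $\E|\alpha|_S^2=\E|\beta|_S^2=1$. This time put $\psi(a)=\inf_{s\ge a}|\alpha|_s|\beta|_s$. It is bounded and nondecreasing, and $\E\psi(S)\le1$ by Cauchy--Schwarz.

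Since $\sum_{i<n}t^i/i!\le\eta^{-(n-1)}e^{\eta t}$, we have $B_{n,b}(t)\le\eta^{-(n+b-2)}e^{-(1-2\eta)t}$. By \eqref{eq:claim} and Lemma~\ref{lem:vyb},
\[
|\langle\alpha,\beta\rangle_a|\le\sqrt{nb}\;\eta^{-(n+b-2)/2}e^{-(1-2\eta)ar^2}\psi(a).
\]
Setting $a=S$ and applying the association inequality gives
\[
c(X,U)\le\sqrt{nb}\;\eta^{-(n+b-2)/2}\,\phi\big(r\sqrt{1-2\eta}\,\big).
\]
The claim follows from Proposition~\ref{prop}.

\paragraph{Part (c).} Fix $x$ and $u$ at distance $r$, and translate a fixed set $X_j$ to infinity. Since $\phi$ vanishes at infinity, $V_j\to1$, and $R(u)\to\phi(r)^2$ by \eqref{eq:R}. Hence $\Psi_{j,1}(r)\ge\phi(r)^2$, which exceeds $\eps$ for every $r<\phi^{-1}(\sqrt\eps)$. \qed

\end{document}
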